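# Tuning without Forgetting in Generic Neural ODEs: Memorizing Manifolds without Controllability or Transversality Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayram, Belabbas and Başar showed that the controls with which a neural ODE memorizes $q$ samples form a Banach submanifold, under three assumptions that together exclude singular controls. We remove all three for generic models, whatever the sample size and the number of parameters per layer. After an arbitrarily small random depth-dependent perturbation of any smooth model, the $C^k$ controls that memorize a prescribed data set almost surely form a Banach submanifold of the expected codimension, for an explicit $k$. For autonomous perturbations, the same holds for smooth controls, all inputs and almost all labels. Some regularity of the controls is necessary: in $L^\infty$, the conclusion fails for an open set of models and labels.

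## 1 Introduction

Training a neural ODE $\dot x=f(x,u)$ is a simultaneous steering problem. One seeks a single control whose time-one flow $\varphi(u,\cdot)$ satisfies
$$R\varphi(u,x^i)=y^i,\qquad i=1,\dots,q,$$
where $R$ is a readout map. Tuning without Forgetting (TwF) [1] treats these equations one at a time. It learns sample $j+1$ by moving inside the set $U_j$ of controls that fit the first $j$ samples, so it needs $U_j$ to be a manifold.

Bayram, Belabbas and Başar [2, Theorem 1] proved that $U_j$ is a submanifold of $L^\infty$ of finite codimension. They assume (A1) bracket generation of the $q$-folded system, (A2) linearized controllability along every memorizing trajectory, and (A3) nonempty transversal intersection of the single-sample constraints, for all data. Their later work [3] keeps assumptions of this kind. In effect, (A2) and (A3) postulate that no memorizing control is a critical point. With finitely many parameters this holds for generic labels by Sard's theorem [4]. In infinite dimension, Sard's theorem fails [5].

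In geometric control, the corresponding question is the Sard problem. Lerario, Rizzi and Tiberio [6] constructed a smooth bracket-generating system whose end-point map has no regular values, and Wang and Zelenko [7] gave an equiregular one. The closest positive results concern generic distributions of corank one [8], extremals of analytic distributions that stay in one stratum [9], and Carnot groups with piecewise analytic controls of large convergence radius [10]. None covers a general neural ODE, whose corank grows with $q$.

In arbitrary dimension, the genericity theorems of [11, 12] describe singular trajectories of control-affine systems at almost every time, but do not say where they end. The difficulty lies in the remaining times, at which the equations degenerate and solutions can branch. We show that, for sufficiently differentiable controls, this branching does not increase the dimension of the set of solutions.

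Our contributions are the following.

- For every data set and almost every depth-dependent perturbation of any smooth model, $U_j\cap C^k$ is a Banach submanifold of the expected codimension. None of (A1)–(A3) is assumed.
- Almost every autonomous perturbation has the same property for smooth controls, simultaneously for all $q$, all inputs, and all labels outside a set of codimension at least one.
- No such theorem holds on the whole of $L^\infty$, even near the tanh model of [2]. In particular, (A3) is not a generic condition.

Section 2 fixes notation. Section 3 states the results and applies them to TwF. Section 4 contains the proofs, and Section 5 lists open questions.

## 2 Preliminaries

We consider the model
$$\dot x=f(t,x,u),\qquad x\in\mathbb R^{\bar n},\quad u\in\mathcal V:=L^\infty([0,1],\mathbb R^p),$$
where $f$ is smooth and is defined for $t$ in a bounded open interval containing $[0,1]$. The model is *autonomous* if $f$ does not depend on the depth $t$. A depth-dependent model fits the framework of [2] once a clock coordinate is appended to the state.

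The uplifted inputs $x^1,\dots,x^q\in\mathbb R^{\bar n}$ are distinct, and $R:\mathbb R^{\bar n}\to\mathbb R^{n_o}$ is linear and onto. Set
$$\mathcal E_j(u):=\big(R\varphi(u,x^i)\big)_{i\le j},\qquad U_j:=\mathcal E_j^{-1}(y^1,\dots,y^j).$$
The map $\mathcal E_j$ is smooth on the open set of controls whose $j$ trajectories exist on $[0,1]$. Unless stated otherwise, $\|\cdot\|$ is the supremum norm.

**Definition 1 (Singular Control).** A control $u$ is *regular* for $\mathcal E_j$ if $D\mathcal E_j(u)$ is onto, and *singular* otherwise.

For a nonempty index set $I$, put $N:=|I|\bar n$ and $z=(x_i,\lambda_i)_{i\in I}\in\mathbb R^{2N}$, where the $\lambda_i$ are row vectors. Define
$$H(t,z,u):=\sum_{i\in I}\lambda_i f(t,x_i,u).$$

**Definition 2 (Extremal).** An *extremal* is a curve $\gamma=(z,u)$, with distinct $x_i$ and all $\lambda_i\ne0$, that satisfies
$$\dot x_i=H_{\lambda_i},\qquad \dot\lambda_i=-H_{x_i},\qquad H_u=0.\tag{1}$$
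Its *Legendre determinant* is $\Delta(t):=\det H_{uu}(t,z(t),u(t))$.

We abbreviate the first two equations as $\dot z=\mathsf JH_z$. If $z$ solves them with $x_i(0)=x^i$ and $\lambda_i(1)=\nu_iR$ for $i\le j$, the adjoint formula gives
$$\nu\,D\mathcal E_j(u)v=\int_0^1H_u\,v\,dt.\tag{2}$$
Discard the indices with $\nu_i=0$. Then $u\in U_j$ is singular exactly when, for some $I\subset\{1,\dots,j\}$, it is the control of an extremal with
$$x_i(0)=x^i,\qquad Rx_i(1)=y^i,\qquad \lambda_i(1)\perp\ker R\qquad(i\in I).\tag{3}$$

## 3 Main Results

### 3.1 Geometry of the Memorizing Sets

#### Generic Models

We use genericity in the probabilistic sense of [13]. Fix the following countable families:

- smooth compactly supported functions $\psi_n(x,u)$, equal to $1$ on the ball of radius $n$;
- functions $\chi(t)$, consisting of the constant $1$ and one nonzero bump $\chi\ge0$ supported in each open rational subinterval of $[0,1]$;
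- all monomial vector fields $P(t,x,u)$.

Let $\phi_1,\phi_2,\dots$ enumerate the products $\chi\psi_nP$. Choose any $\varepsilon_l>0$ with $\sum_l\varepsilon_l\|\phi_l\|_{C^l}<\infty$. Given an arbitrary smooth model $f_0$, set
$$f_\omega:=f_0+\sum_l\omega_l\phi_l,$$
where the $\omega_l$ are independent and uniform on $[-\varepsilon_l,\varepsilon_l]$. This perturbation can be made arbitrarily small in $C^\infty$, and it adds no trainable parameters. In the *autonomous case*, $f_0$ is autonomous and only the $\phi_l$ that do not depend on $t$ are used.

#### Main Theorem

**Theorem 1.** *Consider the model $f_\omega$.*

*(i) In the depth-dependent case, fix any data set of size $q$ and let $k=6q\bar n(2q\bar n+1)$. Almost surely, every $C^k$ control in $U_j$ is regular, for all $j\le q$.*

*(ii) In the autonomous case, the following holds almost surely. For every $q$ and all distinct inputs, there is a set of labels of Hausdorff dimension at most $qn_o-1$ outside which every $C^\infty$ control in $U_j$ is regular, for all $j\le q$.*

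*In both cases, $U_j$ is a smooth submanifold of $\mathcal V$ of codimension $jn_o$ near each such control. Moreover, let $\mathcal B\subset\mathcal V$ be a continuously embedded Banach space that contains the polynomials and consists of $C^k$ controls in case (i), or of smooth controls in case (ii). Then the whole set $U_j\cap\mathcal B$, if nonempty, is a smooth submanifold of $\mathcal B$ of codimension $jn_o$, with tangent space $\mathcal B\cap\ker D\mathcal E_j(u)$.*

In (i), one may take $\mathcal B=C^k$ or $\mathcal B=H^{k+1}$. In (ii), one may use the squared norm $\sum_lc_l\|u^{(l)}\|_{L^2}^2$ with any positive weights. The proof of (ii) also gives a deterministic criterion: its conclusion holds for every smooth model in which $\Delta$ has no zero of infinite order along any smooth extremal.

**Remark 1 (Nonemptiness).** Suppose that $f_0$ has one regular memorizing control $u\in\mathcal V$, as it does under the assumptions of [2]. Then $U_q$ contains a polynomial for every small enough perturbation. Indeed, by (2) there are polynomials $v_l$ such that $s\mapsto\mathcal E_q(u+\sum s_lv_l)$ is a local diffeomorphism at $0$. Approximating $u$ by polynomials boundedly almost everywhere, and perturbing $f_0$, changes this map uniformly little. By Brouwer degree, its image still contains the labels.

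**Remark 2 (Genericity is needed).** This example adapts [5, 6]. Let $a_l$ be rescaled copies of one bump, supported in $(\frac1{l+1},\frac1l)$, with $\int a_l^3=2^{-l}$. Put $a=\sum a_l$ and consider $\dot x=3a(t)u^2-2u^3$ with $x(0)=0$. Every subsum of $\sum a_l$ is a smooth singular control, and the resulting end points fill $[0,1]$.

The regularity of the controls cannot be dropped either.

**Proposition 1.** *Let $f_0(x,u)=\tanh(u_1x+u_2)$ on $\mathbb R$, let $R=\mathrm{id}$, and take any three distinct inputs. There are a $C^\infty$-neighborhood of $f_0$ and a nonempty open set of labels for which $U_3$ is not a $C^1$ submanifold of $\mathcal V$.*

### 3.2 Tuning without Forgetting

A straight step along the tangent space of $U_j$ generally preserves the old labels only to first order. Theorem 1 makes the corresponding flow well defined at every point, and this flow preserves them exactly.

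Take $\mathcal B=H^{k+1}$. Let $\Pi_u$ be the orthogonal projection onto $\mathcal B\cap\ker D\mathcal E_j(u)$, and let $\mathcal J(u)=\frac12|R\varphi(u,x^{j+1})-y^{j+1}|^2$.

**Corollary 1.** *In case (i), suppose that trajectories exist for all controls. Almost surely, for every $j<q$ and every initial point in $U_j\cap\mathcal B$, the flow*
$$du/ds=-\Pi_u\nabla\mathcal J(u)$$
*is well defined and stays in $U_j$. A flow line that is bounded in $\mathcal B$ exists for all $s\ge0$. If also $\mathcal J\to0$ along it, then it converges exponentially to a point of $U_{j+1}$.*

## 4 Proof of the Main Theorem

**Overview of the Proof.** Where $\Delta\neq0$, the equation $H_u=0$ determines $u$ locally, so extremals solve an ordinary differential equation. We first show that, generically, $\Delta$ has only zeros of finite order. We then prove a stability estimate that is valid up to such a zero.

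For (i), this estimate and conservation of the symplectic form bound the dimension of the set of extremals that cross a zero. A Kupka–Smale type perturbation between the zeros then removes all solutions of (1) and (3). For (ii), the estimate shows that singular controls lie very close to finite-dimensional spaces, where Yomdin's quantitative Sard theorem applies.

Every exceptional set of $\omega$ below is a projection of a Borel subset of a Polish space, hence measurable. By Fubini's theorem, it is null if its sections in some finite group $w$ of the coordinates are null.

### 4.1 Order of the Zeros of $\Delta$

This step is a jet transversality argument in the spirit of [11, 12].

**Proposition 2.** *Almost surely, the following holds for every $I$.*

*(i) In the depth-dependent case, all zeros of $\Delta$ along a $C^{2N}$ extremal have order at most $2N$.*

*(ii) In the autonomous case, all zeros of $\Delta$ along a smooth extremal have finite order.*

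We need two dimension counts.

**Lemma 1.** *Let $\Theta$ be a manifold, $\Gamma:\Theta\times\mathbb R^a\to\mathbb R^b$ a smooth map, and $\Sigma\subset\mathbb R^b$ a semialgebraic set with $\operatorname{codim}\Sigma>\dim\Theta+c$. For almost every $w$, there is no $\theta$ such that $\Gamma(\theta,w)\in\Sigma$ and $\partial_w\Gamma(\theta,w)$ has corank at most $c$.*

*Proof.* Near such a point, deleting $c$ suitable target coordinates makes $\Gamma$ a submersion. The projection of $\Sigma$ still has codimension greater than $\dim\Theta$. Its preimage is therefore a countable union of manifolds of dimension less than $a$. ∎

**Lemma 2.** *For $0\le a\le m+1$, the symmetric $p\times p$ matrices $S$ over $\mathbb R[t]/(t^{m+1})$ with $\det S\equiv0\bmod t^a$ form a set of codimension at least $a$.*

*Proof.* We use induction on $p$, the case $p=1$ being clear. Write $\det S=S_{pp}\det S'+E$, where the leading block $S'$ and the term $E$ do not involve $S_{pp}$. The set where $\det S'$ has order at least $a$ has codimension at least $a$. The set where it has order $b<a$ has codimension at least $b$, and there the condition determines $S_{pp}$ modulo $t^{a-b}$. ∎

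*Proof of Proposition 2.* Fix $I$ and $n$, and consider points $(x_i,u)$ in the open ball of radius $n$. Let $w$ collect the coefficients of the fields $\psi_nP$ of degree at most a large bound. By Hermite interpolation, $w$ prescribes arbitrarily the jets of $f$, up to any order fixed in advance, at the distinct points $(t_0,x_i,u)$.

To compute $\partial_w$ of a function of these jets, we may therefore perturb $f$ by any formal series $\phi$ at one point, say $i=1$, and leave it unchanged at the others. Fix a vector $e$ with $\lambda_1(t_0)e\ne0$.

Let $\theta$ consist of $t_0$, a value $z(t_0)$ with $|\lambda|=1$, and a polynomial control $u(t)$ of degree at most $m$. Thus $\dim\Theta=2N+p(m+1)$. Solve $\dot z=\mathsf JH_z$, and let $\Gamma(\theta,w)$ be the degree-$m$ Taylor polynomials of $H_u$ and $H_{uu}$ at $t_0$ along the solution.

If $\Delta$ has a zero of order greater than $m$ along an extremal, then by Lemma 2, $\Gamma$ lies in a set of codimension at least $(p+1)(m+1)$. By Lemma 1, almost surely this does not happen at any point where
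$$\operatorname{corank}\partial_w\Gamma\le m-2N.\tag{4}$$

**(i)** Put $\tilde u=u-u(t)$ and $\phi=e\,[g(t)\tilde u+\frac12\tilde u^\top S(t)\tilde u]$. This perturbation leaves $z(t)$ unchanged. It adds $(\lambda_1e)g$ to $H_u$ and $(\lambda_1e)S$ to $H_{uu}$. The corank is thus zero, and we take $m=2N$.

**(ii)** Suppose that $\Delta$ is flat at $t_0$, and shift $t_0$ to $0$. We identify curves with their Taylor series and distinguish three cases. Write $F(x,u)=(f(x_i,u))_{i\in I}$.

*Case 1: $x$ is not constant.* Say that a coordinate $s$ of $x_1-x_1(0)$ has order $b\geq1$. For $m\geq b$, we bound the corank at every parameter with this property by a constant depending only on $b$ and $p$. Then (4) holds for large $m$, which excludes this value of $b$.

Let $y=(x_1-x_1(0),u-u(0))$, and let $\mathfrak p$ be the kernel of the substitution $\mathbb R[[y]]\to\mathbb R[[t]]$ along the curve. The image contains $s$. It also contains $\dot s$, which is a component of $f$. These series have orders $b$ and $b-1$, so the image contains $t^c\mathbb R[[t]]$ with $c=b^2$.

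Put $c_0=2c^2+c$. We claim that every covector $\eta(t)=O(t^{c_0})$ with $\eta\dot y=0$ equals $dh$ along the curve, for some $h\in\mathfrak p$.

To see this, choose $\alpha,\beta\in\mathbb R[[y]]$ that restrict to $t^c$ and $t^{c+1}$. Then $\mathfrak p$ contains $\beta^c-\alpha^{c+1}$ and, for each coordinate $y_l$, an element $\alpha^cy_l-G_l(\alpha,\beta)$ with $G_l$ a power series. Let $\mathcal M$ be the $\mathbb R[[t]]$-span of their differentials along the curve. The first element gives $t^{c^2}d\beta\in\mathcal M+\mathbb R[[t]]\,d\alpha$, and the others then give
$$t^{2c^2}dy_l\in\mathcal M+\mathbb R[[t]]\,d\alpha.$$
Hence $t^{-c}\eta\in\mathcal M+\mathbb R[[t]]\,d\alpha$. Evaluating on $\dot y$ shows that the coefficient of $d\alpha$ is zero. Thus $\eta\in t^c\mathcal M$. Its coefficients lift to $\mathbb R[[y]]$, which proves the claim.

Now take any row vector $g(t)=O(t^{c_0+b})$, and set
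$$\mu=\frac{\int_0^tg\dot u}{\dot s}\,ds,\qquad \eta=(-\dot\mu-\mu f_x,\ g-\mu f_u).$$
Then $\eta=O(t^{c_0})$ and $\eta\dot y=-\frac d{dt}(\mu\dot x_1)+g\dot u=0$. Choose $h\in\mathfrak p$ with $(\lambda_1e)\,dh=\eta$. The perturbation $\phi=eh$ leaves $x$ unchanged. To first order, it changes $\lambda_1$ by $\mu$ and $H_u$ by $g$.

Next choose $h_l\in\mathfrak p$ with $dh_l=t^{c_0}(\dot s\,du_l-\dot u_l\,ds)$. The perturbation $\phi=\frac12e\sum S_{ll'}(y)h_lh_{l'}$ leaves $z$ and $H_u$ unchanged. It adds $(\lambda_1e)t^{2c_0}\dot s^2S$ to $H_{uu}$, where $S=O(t^c)$ is an arbitrary symmetric matrix. Together, the two families of perturbations give the required bound on the corank.

*Case 2: $x$ is constant and $u$ is not.* The components of $F(x,\cdot)$ and the $N\times N$ minors of $F_u(x,\cdot)$, if there are any, all vanish on the nonconstant formal curve $u(t)$. The ideal they generate therefore contains no power of the maximal ideal. By Tougeron's theorem [14, Ch. III], the $m$-jets of germs with this property lie in an algebraic set whose codimension tends to infinity with $m$. Apply Lemma 1 with $\theta=(x,u)$ and $\Gamma$ the $m$-jet of $F(x,\cdot)$ at $u$.

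*Case 3: $x$ and $u$ are constant.* Then $F=0$ and $\lambda(t)=\lambda(0)e^{-tF_x}$. The identities $\lambda(t)F_u=0$ and $\det(\lambda(t)F_{uu})=0$ hold for all complex $t$. Let $t\to\infty$ along a generic ray. The dominant coefficient $\mu\neq0$ of $\lambda(t)$ satisfies
$$\mu F_x=\kappa\mu,\qquad \mu F_u=0,\qquad \det(\mu F_{uu})=0$$
for some eigenvalue $\kappa$. Discard the indices with $\mu_i=0$ and redefine $N$ accordingly.

If $\kappa$ is real, so is $\mu$. There are then $2N+p$ parameters $(x,u,[\mu],\kappa)$ and, counting $F=0$, there are $2N+p+1$ conditions. If $\kappa$ is not real, the real and imaginary parts of each $\mu_i$ are independent. There are then $3N+p$ real parameters and at least $3N+2p$ conditions. In both cases, $(F,\mu F_x,\mu F_u,\mu F_{uu})$ depends submersively on $w$, so Lemma 1 applies. ∎

### 4.2 Stability up to a Zero of $\Delta$

We use the Hukuhara–Turrittin–Levelt theorem [15] in the following form: every linear differential system over $\mathbb C((t))$ can be made upper triangular by a change of basis over $\mathbb C((t^{1/r}))$, for some $r$. The choice of directions of integration below is Levinson's classical dichotomy argument.

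**Lemma 3.** *Let $m\ge1$ and $A\in C^{nm}([0,T],\mathbb R^{n\times n})$. There is $C$ such that every Lipschitz $\zeta:[0,T]\to\mathbb R^n$ satisfies*
$$\|t^{nm}\zeta\|\le C\big(|\zeta(T)|+\|g\|\big),\qquad g:=t^m\dot\zeta-A\zeta.$$

*Proof.* Take a polynomial $\hat A$ with $A-\hat A=O(t^{nm})$. The operator $\partial_t-t^{-m}\hat A$ preserves a complete flag in $\mathbb C((t^{1/r}))^n$. Since $\mathbb C[[t^{1/r}]]$ is a principal ideal domain, this flag is spanned by the columns of some $G\in GL_n(\mathbb C[[t^{1/r}]])$. Truncate $G$ at high order. For small $t$, the vector $\eta=G^{-1}\zeta$ satisfies
$$\dot\eta=(B+E)\eta+O(t^{-m}\|g\|).$$
Here $E=O(t^{(n-1)m})$, and $B=O(t^{-m})$ is upper triangular with entries that are Laurent polynomials in $t^{1/r}$.

Put $y_i=t^{(n+1-i)m}\eta_i$. Then $y(t)\to0$ as $t\to0$, and
$$\dot y_i=a_i(t)y_i+O(|y|+\|g\|),\qquad a_i=B_{ii}+(n+1-i)m/t.$$
On a short interval $(0,t_1]$, each $\operatorname{Re}a_i$ is either nonpositive throughout or nonnegative throughout. Integrate forward from $0$ in the first case and backward from $t_1$ in the second. The scalar propagators then have modulus at most one. In the maximum norm, we obtain
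$$\sup_{(0,t_1]}|y|\le|y(t_1)|+Ct_1\Big(\sup_{(0,t_1]}|y|+\|g\|\Big).$$
Choose $t_1$ with $Ct_1\le\frac12$, and use Gronwall's inequality on $[t_1,T]$. ∎

To remove the weight, we extrapolate. Fix $k$ and $0<h<T/2$. Let $S_h\xi$ equal $\xi$ on $[h,T]$. On $[0,h)$, let it equal the $L^2[h,2h]$-projection of $\xi$ onto the polynomials of degree less than $k$. Scaling and Taylor's formula give
$$\|S_h\xi\|\le Ch^{-\sigma}\|t^\sigma\xi\|,\qquad \|\xi-S_h\xi\|\le Ch^k\|\xi\|_{C^k}.\tag{5}$$

**Lemma 4.** *Let $m\geq1$, $\sigma=(2N+1)m$ and $k=3\sigma$. Let $\gamma$ be a $C^k$ extremal on $[0,T]$ such that $\Delta\ne0$ on $(0,T]$ and $\Delta$ vanishes to order at most $m$ at $0$.*

*(a) For Lipschitz $\zeta$ and bounded $v$, put*
$$g_1=\dot\zeta-\mathsf J(H_{zz}\zeta+H_{zu}v),\qquad g_2=H_{uz}\zeta+H_{uu}v,$$
*with the derivatives of $H$ evaluated along $\gamma$. Then*
$$\|t^\sigma(\zeta,v)\|\le C\big(|\zeta(T)|+\|g_1\|+\|g_2\|\big).$$

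*(b) For each $M$ there is $C$ such that every extremal $\gamma'$ with $\|\gamma'\|_{C^k}\le M$ and $\|\gamma'-\gamma\|\le1/C$ satisfies*
$$\|\gamma'-\gamma\|\le C|z'(T)-z(T)|^{3/4}.$$

*Both statements remain true after translating or reversing time.*

*Proof.* (a) By Cramer's rule, $t^mH_{uu}^{-1}$ is of class $C^{2Nm}$ on $[0,T]$. We have
$$t^mv=t^mH_{uu}^{-1}(g_2-H_{uz}\zeta).$$
Substitute this into the equation for $t^m\dot\zeta$ and apply Lemma 3 with $n=2N$. This bounds $t^{2Nm}\zeta$, and the displayed identity then bounds $t^\sigma v$.

(b) Let $(\zeta,v)=\gamma'-\gamma$ and $\epsilon=\|\gamma'-\gamma\|$. Taylor's formula applied to (1) gives $g_1,g_2=O(\epsilon^2)$. By (a) and (5),
$$\epsilon\le Ch^{-\sigma}(|\zeta(T)|+\epsilon^2)+Ch^{3\sigma}.$$
Choose $h$ so that the last term equals $\epsilon/2$. Then $\epsilon^{4/3}\le C(|\zeta(T)|+\epsilon^2)$, and the term $\epsilon^2$ is absorbed when $\epsilon$ is small. ∎

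### 4.3 Depth-Dependent Models

Fix $I$, and put $m=2N$ and $k=6N(2N+1)$. This is at most the value of $k$ in Theorem 1. We say that a set has *size at most $a$* if it is a countable union of sets of upper box dimension at most $a$. Size is subadditive under products and bounds the Hausdorff dimension.

**Lemma 5.** *Fix a model and an interval $[s,r]$. Consider the $C^k$ extremals on $[s,r]$ along which $\Delta$ has at most one zero, of order at most $m$.*

1. *For those whose zero is interior, the set of pairs $(z(s),z(r))$ has size at most $2N$.*
2. *If $s=0$, then for those that satisfy the initial condition in (3) and have $\Delta\neq0$ on $(0,r]$, the set of values $z(r)$ has size at most $N$.*
3. *If $r=1$, then for those that satisfy the terminal conditions in (3) and have $\Delta\neq0$ on $[s,1)$, the set of values $z(s)$ has size at most $N$.*

*Proof.* Write $\partial\gamma$ for the boundary data in question. Apply Lemma 4(b), on both sides of the zero in case 1. Sort the extremals by integer bounds for their $C^k$ norms and their constants $C$. By separability, we may split further into countably many classes of small diameter. Within one class,
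$$\|\gamma'-\gamma\|\le C|\partial\gamma'-\partial\gamma|^{3/4}.\tag{6}$$

Take $\gamma,\gamma',\gamma''$ in one class. Suppose that the differences $(\zeta',v')=\gamma'-\gamma$ and $(\zeta'',v'')=\gamma''-\gamma$ have norms at most $\epsilon$. Let $\Omega(\zeta',\zeta'')=\langle\mathsf J\zeta',\zeta''\rangle$ be the symplectic form. Since $g_1,g_2=O(\epsilon^2)$ and the matrices $H_{zz}$ and $H_{uu}$ are symmetric,
$$\frac d{dt}\Omega(\zeta',\zeta'')=\langle v'',H_{uz}\zeta'\rangle-\langle v',H_{uz}\zeta''\rangle+O(\epsilon^3)=O(\epsilon^3).$$
Integrate over $[s,r]$. In cases 2 and 3, the boundary term at the constrained end vanishes by (3). Together with (6), this gives
$$|\widetilde\Omega(a'-a,a''-a)|\le C\rho^{9/4}\quad\text{whenever }|a'-a|,|a''-a|\le\rho,\tag{7}$$
for all $a,a',a''$ in the set $S$ of boundary data of the class. Here $\widetilde\Omega$ is $(-\Omega)\oplus\Omega$ in case 1 and $\Omega$ otherwise. It is a symplectic form on $\mathbb R^{2n}$, with $n=2N$ and $n=N$ respectively.

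Because $9/4>2$, every Hausdorff limit of sets $\rho^{-1}((S\cap B(a,\rho))-a)$, with $a\in S$ and $\rho\to0$, spans an isotropic subspace. Such a subspace has dimension at most $n$. Hence, for each $\tau>0$ and all small $\rho$, every set $S\cap B(a,\rho)$ lies within $\tau\rho$ of an $n$-plane.

We conclude as in [16]. Each such set is covered by $C_n\tau^{-n}$ balls of radius $\tau\rho$ centered in $S$. Iterating bounds the upper box dimension of $S$ by $n+\log C_n/\log(1/\tau)$. Let $\tau\to0$. ∎

*Proof of Theorem 1(i).* Suppose that $\omega$ satisfies Proposition 2(i) and admits a $C^k$ extremal obeying (3). List $0$, $1$ and the zeros of $\Delta$ as $0=t_0<\dots<t_K=1$. Choose rational *windows* $[r_a,s_a]\subset(t_{a-1},t_a)$ for $a=1,\dots,K$.

On a window, the implicit function theorem solves $H_u=0$ for $u$ near the extremal. For nearby extremals, $z(s_a)$ is therefore a smooth function of $z(r_a)$ and of any finite group of coefficients.

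Consider $\phi=\chi(t)\psi_nP(x)$, with $n$ large and $\chi$ supported inside the window. Near the extremal, this does not change $H_u$, and it adds
$$\chi(t)\big(P(x_i),-\lambda_iDP(x_i)\big)_{i\in I}$$
to $\dot z$. Since the $x_i$ are distinct and all $\lambda_i\neq0$, the vectors in parentheses span $\mathbb R^{2N}$ at any fixed time. Take $\chi$ concentrated near one time. We obtain a group $w_a$ of $2N$ coefficients for which $\partial z(s_a)/\partial w_a$, with $z(r_a)$ fixed, is invertible.

There are countably many choices of $I$, of the windows, and of the groups $w_a$. Fix one choice, and fix all coefficients outside $w=(w_1,\dots,w_K)\in\mathbb R^{2NK}$. It remains to show that the values of $w$ admitting an extremal with the above properties form a null set.

Outside the windows, the model does not depend on $w$. By Lemma 5, the data $(z(r_a),z(s_a))_{a\le K}$ lie in a set $\mathcal R$ that is independent of $w$ and has size at most
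$$N+2N(K-1)+N=2NK.$$
The set $\mathcal R$ is invariant under positive scaling of $\lambda$. Thus it is locally bi-Lipschitz equivalent to $\mathcal R_1\times(0,\infty)$, where $\mathcal R_1=\mathcal R\cap\{|\lambda(r_1)|=1\}$. It follows that $\dim_H\mathcal R_1\le2NK-1$.

Normalize each extremal so that its data lie in $\mathcal R_1$. By the invertibility above, near each pair $(\gamma,w)$ the coefficients $w$ are a smooth function of these data. By separability, countably many such functions suffice. The exceptional values of $w$ thus have Hausdorff dimension at most $2NK-1$, so they form a null set in $\mathbb R^{2NK}$. ∎

### 4.4 Autonomous Models

We use two known results.

- A bounded linear operator from a subspace of a real normed space into $L^\infty$ extends to the whole space with the same norm [17].
- Let $P:\mathbb R^D\to\mathbb R^d$ be a polynomial map of degree at most $r$. Consider the points of a ball of radius $\rho$ at which the singular values of $DP$ are bounded by $\Lambda_1\ge\dots\ge\Lambda_d$. By Yomdin's theorem [18, Ch. 7], their image is covered by $C(D,d,r)\sum_{i=0}^d\Lambda_1\cdots\Lambda_i(\rho/\epsilon)^i$ balls of radius $\epsilon$.

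*Proof of Theorem 1(ii).* Fix any model that satisfies the conclusion of Proposition 2(ii), any inputs, and an index set $I$. Let $\mathcal E$ be the output map of the samples in $I$, and put $d=|I|n_o$. On an open subset of $X=\mathcal V\times\mathbb R^d$, define the smooth map $\mathcal F(u,\nu)=H_u\in\mathcal V$, with $z$ as in (2). Let $Z$ be the set of its zeros for which $u$ is smooth and all $\nu_i\ne0$. We regard $\mathcal E$ as a function on $X$. The labels outside $I$ are unconstrained, so it suffices to prove that $\dim_H\mathcal E(Z)\le d-1$.

*Step 1: a linear estimate.* Fix $\gamma\in Z$. Define $t_0,\dots,t_K$ as before, and pick $r_a\in(t_{a-1},t_a)$. For $\xi=(v,\mu)\in X$, let $\zeta$ be the derivative of $z$ in the direction $\xi$, and put
$$\ell\xi=(\mu,\zeta(r_1),\dots,\zeta(r_K))\in\mathbb R^b.$$
Apply Lemma 4(a) and (5) on each of the intervals $[t_{a-1},r_a]$ and $[r_a,t_a]$, with $g_1=0$ and $g_2=D\mathcal F(\gamma)\xi$. This gives an exponent $\sigma$ and, for each $k$ and all small $h$, an operator $S_h$ on $X$ such that
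$$\|S_h\xi\|\le Ch^{-\sigma}\big(\|D\mathcal F(\gamma)\xi\|+|\ell\xi|\big),\qquad \|\xi-S_h\xi\|\le Ch^k\|\xi\|_{C^k}.$$
By the extension theorem, $S_h=Q_hD\mathcal F(\gamma)+L_h\ell$ for linear operators $Q_h$ and $L_h$ with $\|Q_h\|\le Ch^{-\sigma}$.

*Step 2: finite-dimensional approximation.* Fix an integer $r\ge2$, and put $k=2\sigma r$ and $h=\rho^{1/(2\sigma)}$. Suppose that $\gamma+\xi\in Z$, $\|\xi\|\le\rho$ and $\|\xi\|_{C^k}\le M$. Let $\mathcal N$ be the sum of the terms of degrees $2,\dots,r$ in the Taylor expansion of $\mathcal F$ at $\gamma$. Then $D\mathcal F(\gamma)\xi=-\mathcal N(\xi)+O(\rho^{r+1})$. With $a=\ell\xi$, it follows that
$$\xi=T_a(\xi)+O(\rho^r),\qquad T_a(\eta):=L_ha-Q_h\mathcal N(\eta).$$
On the ball of radius $2\rho$, the map $T_a$ has Lipschitz constant $O(\rho^{1/2})$. For small $\rho$, iteration from $0$ therefore gives
$$\|T_a(0)-\xi\|\le C\rho^{3/2},\qquad \|T_a^{2r}(0)-\xi\|\le C\rho^r.\tag{8}$$
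The vectors $T_a(0)$ lie in a subspace of dimension at most $b$. The map $a\mapsto T_a^{2r}(0)$ is a polynomial of degree at most $r^{2r}$. Its values lie in a subspace whose dimension is bounded in terms of $b$ and $r$ alone.

*Step 3: covering.* There are countably many pairs $(b,\sigma)$. Fix one of them, and then fix $r$. Split the corresponding points of $Z$ into countably many sets $Z'$ of small diameter. On each set we require uniform bounds for the $C^k$ norm, for the constants and the range of $\rho$ in (8), and for the derivatives of $\mathcal E$ up to order $r+1$ on a neighborhood of fixed radius.

By the first estimate in (8), each set $Z'\cap B(\gamma,\rho)$ is covered by at most $\rho^{-(b+1)/3}$ balls of radius $\rho^{4/3}$ centered in $Z'$. Iterating, we cover $Z'$ by at most $\rho^{-(b+1)}$ such balls of radius $\rho$, along a sequence $\rho\to0$.

In one of these balls, restrict the degree-$r$ Taylor polynomial of $\mathcal E$ to the second subspace of Step 2, and call the result $P$. Give this subspace a Euclidean norm equivalent to its own, with constants depending only on its dimension.

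By (8), every value $\mathcal E(\gamma+\xi)$ with $\gamma+\xi\in Z'\cap B(\gamma,\rho)$ lies within $C\rho^r$ of a value $P(\xi')$, where $\|\xi'-\xi\|\le C\rho^r$. Since $D\mathcal E(\gamma+\xi)$ is not onto, the $d$-th singular value of $DP(\xi')$ is at most $C\rho^r$. The other singular values are at most $C$. With $\epsilon=\rho^r$, Yomdin's theorem covers these values by $C\epsilon^{-(d-1)}$ balls of radius $C\epsilon$.

Summing over the cover of $Z'$ gives $\dim_H\mathcal E(Z')\le d-1+(b+1)/r$. Take the union over $Z'$, let $r\to\infty$, and finally take the union over $(b,\sigma)$. ∎

*End of the proof of Theorem 1.* By (2),  $D\mathcal E_j(u)$ has the same image on the polynomials as on $\mathcal V$. At a regular control, it is therefore onto as a map from $\mathcal V$ and as a map from $\mathcal B$. Its kernel has finite codimension and hence splits. The implicit function theorem gives the statements about submanifolds and tangent spaces. ∎

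### 4.5 Bounded Controls and the Tuning Flow

*Proof of Proposition 1.* We first construct singular controls for an open set of labels. Choose $u_*$ with $u_{*,1}\ne0$ such that $s_i:=u_1x^i+u_2>0$ for $i=1,2,3$ and all $u$ near $u_*$. Put
$$F(u)=(\tanh s_i)_i,\qquad c_i=\prod_{l\ne i}(x^i-x^l)^{-1},\qquad \lambda_i(u)=c_i\cosh^2s_i.$$
The second divided difference $\sum c_ig(x^i)$ vanishes for affine $g$ and is positive for strictly convex $g$. Also $c_1c_2(x^1-x^2)^2=-c_3$, and likewise after permuting the indices. At $(x,\lambda(u),u)$, with $x=(x^1,x^2,x^3)$, we obtain
$$H_u=0,\qquad H=\tfrac12\sum c_i\sinh2s_i>0,\qquad \det H_{uu}=-4\Big(\prod\tanh s_i\Big)\sum c_i\coth s_i<0.$$
The vectors $F_{u_1}$ and $F_{u_2}$ are independent and annihilated by $\lambda$, while $\lambda F=H\neq0$. Hence $\det(F,F_{u_1},F_{u_2})\ne0$.

Let $u=\kappa(z)$ be the local branch of $H_u=0$ through $u_*$. Follow it for time $\tau$ from $(x,\lambda(u))$. The end point is $x(\tau,u)=x+\tau F(u)+O(\tau^2)$, whose Jacobian in $(\tau,u)$ is
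$$\tau^2\det(F,F_{u_1},F_{u_2})+O(\tau^3).$$
This is nonzero at $(\tau_*,u_*)$, where $\tau_*=1/(2n+1)$ and $n$ is large.

Since $f_0$ is odd in $u$, the branch $-\kappa$ retraces these extremals. Follow $\kappa$ and $-\kappa$ alternately on $2n$ intervals of length $(1-\tau)/(2n)$, and then follow $\kappa$ for time $\tau$. This gives a singular control on $[0,1]$ with end point $x(\tau,u)$.

Both branches persist under small perturbations of $f_0$. With the same initial covectors and switching times, the end point changes little in $C^1$ as a function of $(\tau,u)$. The end points therefore cover a fixed open set, for all models near $f_0$.

We next show that $U_3$ is not a submanifold at such a control $u$. The covector $\nu$ annihilating $D\mathcal E_3(u)$ is unique up to scale, because $\lambda(0)$ annihilates two independent vectors. If $\delta x$ is the first variation of the trajectories, then
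$$Q(v):=\nu D^2\mathcal E_3(u)(v,v)=\int_0^1\big[H_{uu}(v,v)+2H_{ux}(v,\delta x)+H_{xx}(\delta x,\delta x)\big]dt.$$
When $v$ is supported in an interval of length $h$, the last two terms contribute $O(h\|v\|_{L^2}^2)$. Take $v$ to be a scalar function times a fixed vector, subject to the finitely many conditions $D\mathcal E_3(u)v=0$. Since $H_{uu}$ is indefinite, $Q$ takes both signs on $\ker D\mathcal E_3(u)$. Choose $Q$-orthogonal vectors $v_\pm$ in this kernel with $Q(v_\pm)=\pm2$.

Restrict $\mathcal E_3$ to the points $u+s_+v_++s_-v_-+w$, where $w$ ranges over a complement of the kernel. Two of the three equations defining $U_3$ give $w=O(|s|^2)$. The third becomes
$$s_+^2-s_-^2+O(|s|^3)=0.$$
By the Morse lemma, $U_3$ contains curves tangent to $v_++v_-$ and to $v_+-v_-$. If $U_3$ were a $C^1$ submanifold, it would also contain a curve $u+sv_++o(s)$. Along such a curve, $\nu\mathcal E_3$ changes by $s^2+o(s^2)$, a contradiction. ∎

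*Proof of Corollary 1.* By Theorem 1, the vector field is smooth and tangent to $U_j\cap\mathcal B$. Closed balls of $\mathcal B$ are compact in $\mathcal V$. The Gram matrix $D\mathcal E_jD\mathcal E_j^*$, with the adjoint taken in $\mathcal B$, is continuous on $\mathcal V$, and so it is uniformly invertible on bounded subsets of $U_j\cap\mathcal B$. A bounded flow line has bounded speed. It therefore has a limit in $U_j\cap\mathcal B$ at any finite time, and extends beyond that time.

If $\mathcal J\to0$, all limit points in $\mathcal V$ belong to $U_{j+1}\cap\mathcal B$ and are regular. The Gram matrix of $\mathcal E_{j+1}$ is then eventually bounded below by some $c>0$, and so is the Schur complement of its first $j$ blocks. Hence
$$d\mathcal J/ds=-\|du/ds\|_{\mathcal B}^2\le-2c\mathcal J.$$
Since $\|du/ds\|_{\mathcal B}\le C\sqrt{\mathcal J}$, the flow line converges exponentially. ∎

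## 5 Summary and Future Work

For generic neural ODEs, the manifold structure that TwF relies on follows from the regularity of the controls. It needs no controllability or transversality assumption and no relation between the sample size and the number of parameters per layer. Both qualifications matter: Remark 2 shows that singular smooth controls can reach an interval of labels in a nongeneric model, and Proposition 1 rules out a generic theorem for all bounded controls.

Three questions remain. Our value of $k$ is quadratic in $q\bar n$, and we do not know the least regularity that suffices. For autonomous models we obtain only the $C^\infty$ statement, because their perturbations cannot be confined to a window of depths. Finally, our perturbations do not preserve special structure, such as linearity in the parameters, so genericity within such classes needs a separate argument.
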